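# Optimization by invariant polynomial perturbations

Claude

*Autonomous unpublished manuscript*

This paper concerns maximization problems in Banach spaces which have a group of symmetries. We ask when a small polynomial perturbation can create maximum points without breaking the symmetry, and which degrees are needed.

By Stegall's principle [14], an upper semicontinuous function, bounded above on a closed bounded subset of a space with the Radon-Nikodym property, attains a strong maximum after an arbitrarily small linear perturbation. C. Finet and P. Georgiev [9] obtained such a principle with homogeneous polynomials of any odd degree. Even degrees must be excluded, because an even polynomial does not distinguish $x$ from $-x$. This obstruction also shows what polynomials can do and linear functionals cannot: they can respect a symmetry. For instance, $L^2(\mathbf R^d)$ carries no nonzero translation invariant continuous linear functional, but it carries many invariant polynomials. For translations the difficulty is well known: a maximizing sequence may vanish, or split into pieces which drift apart [11].

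Our aim is an invariant principle which covers noncompact groups. We prove three things.

- The Radon-Nikodym property alone yields such a principle, with polynomials of bounded degree, exactly for finite groups.
- On a Hilbert space, every even degree $n\ge 2m+2$ works if the $m$-th tensor power of the representation is contained in a multiple of the regular representation. For $m\ge1$ this bound cannot be lowered in general.
- For translations on $L^p(\mathbf R^d)$, $1\le p<\infty$, the $n$-homogeneous principle holds if and only if $p$ is an even integer and $n\in\{2p,3p,\dots\}$.

Invariant Ekeland and Bishop-Phelps theorems for compact groups are given in [8] and [4]. They deal with fixed points of the action and with invariant linear maps. Separation by invariant polynomials for compact groups is studied in [7]. Applying [14] and taking the supremum of the linear perturbation over each orbit gives an invariant perturbation, but in general only a convex Lipschitz one; compare the lifting method for Wasserstein spaces in [2]. We know of no earlier principle with invariant polynomial perturbations for noncompact groups.

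All Banach spaces are real. Throughout, $G$ is a second countable locally compact group with left Haar measure $dg$, of mass one if $G$ is compact, and $\mathbf T=\mathbf R/2\pi\mathbf Z$. A *$G$-space* is a separable Banach space $Z$ with a strongly continuous action of $G$ by linear isometries. The spaces $L^p(G;X)$ carry left translations. On a $G$-space we use the pseudometric
$$d_G(x,y)=\inf_{g\in G}\|gx-y\|.$$

**Definition 1** *(a) An invariant problem $(C,f)$ consists of a nonempty, closed, bounded, invariant set $C\subset Z$ and an invariant upper semicontinuous function $f:C\to\mathbf R$ which is bounded above. Its slices are*
$$S(f,\alpha)=\{x\in C: f(x)\ge\sup f(C)-\alpha\},\qquad\alpha>0.$$

*(b) The function $f$ attains a $G$-compact maximum if every maximizing sequence has a subsequence which $d_G$-converges to a point of $C$. It attains a $G$-strong maximum if all maximizing sequences $d_G$-converge to one point of $C$.*

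In both cases the limits are maximum points.

Polynomials are assumed continuous and are normed by their supremum on the unit ball. Let $P_n^G(Z)$ be the Banach space of invariant $n$-homogeneous polynomials on $Z$. The symmetric $n$-linear form $A_P$ of $P\in P_n^G(Z)$ is invariant, and $\|A_P\|\le e^n\|P\|$ by polarization. The homogeneous components of an invariant polynomial are invariant.

**Definition 2** *(a) A $G$-space $Z$ has property $(V_n)$ if, for every invariant problem $(C,f)$, the function $f+P$ attains a $G$-compact maximum for all $P$ in a dense $G_\delta$ subset of $P_n^G(Z)$.*

*(b) A $p$-homogeneous polynomial $q$ is separating if $q(x)\ge\|x\|^p$ for all $x$.*

**Theorem 3** *(a) Let $G$ be finite, and let $(C,f)$ be an invariant problem in a $G$-space with the Radon-Nikodym property. Then $f+P$ attains a $G$-strong maximum for all $P$ in a dense $G_\delta$ subset of the space of invariant polynomials of degree at most $|G|$.*

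*(b) If $G$ is infinite, there is a reflexive $G$-space containing, for every $n$, an invariant problem such that $f+P$ has no maximum point for any sufficiently small invariant polynomial $P$ of degree at most $n$.*

The next two theorems are our main results.

**Theorem 4** *(a) Let $H$ be a Hilbert $G$-space and $m\ge0$. Suppose that the Hilbert tensor power $H^{\otimes m}$ has an equivariant linear isometric embedding into $L^2(G;\ell_2)$. Then $H$ has $(V_n)$ for every even $n\ge2m+2$.*

*(b) For every $m\ge1$ there are such a space $H$, with $G=\mathbf T\times\mathbf R^m$, and an invariant problem such that $f+P$ has no maximum point for any invariant polynomial $P$ of degree at most $2m+1$.*

**Theorem 5** *Let $1\le p<\infty$ and $d,n\ge1$, and let $X$ be a nonzero separable Banach space.*

*(a) Suppose that $X$ has the bounded approximation property. Then $L^p(G;X)$ has $(V_n)$ for every $G$ if and only if $p$ is an even integer, $n\in\{2p,3p,\dots\}$ and $X$ has a separating $p$-homogeneous polynomial.*

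*(b) $L^p(\mathbf R^d)$ has $(V_n)$ if and only if $p$ is an even integer and $n\in\{2p,3p,\dots\}$.*

*(c) $L^2(\mathbf R^d;X)$ has $(V_n)$ for some $n$ if and only if $X$ is isomorphic to a Hilbert space.*

In each negative case of Theorem 5 we construct a problem for which no small perturbation gives a maximum point at all. In the positive cases, using all degrees together gives uniqueness up to symmetry.

**Theorem 6** *Let $Z$ be a space as in Theorem 4(a), or let $Z=L^p(G;X)$, where $X$ is separable and has the bounded approximation property and a separating $p$-homogeneous polynomial. Let $\mathcal E$ be the Banach space of series $P=\sum_{n\ge0}P_n$, $P_n\in P_n^G(Z)$, with norm $\sum n!\,\|P_n\|<\infty$. Then, for every invariant problem, $f+P$ attains a $G$-strong maximum for all $P$ in a dense $G_\delta$ subset of $\mathcal E$.*

The hypothesis of Theorem 4(a) holds with $m=0$ for every compact group, since $H^{\otimes0}=\mathbf R$. It holds with $m=1$ for translations on the Sobolev spaces $H^s(\mathbf R^d)$. By the continuous wavelet transform, it also holds with $m=1$ for translations and norm-preserving dilations on $\dot H^s(\mathbf R^d)$, $0\le s<d/2$. So take any invariant lower semicontinuous energy which is bounded below on a closed bounded invariant subset of one of these spaces. After an arbitrarily small invariant quartic perturbation, all its minimizing sequences are relatively compact modulo the symmetries. No subadditivity condition is needed.

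Property $(V_n)$ also gives an invariant counterpart of the density results of [1]. Take for $C$ the unit ball and $f=0$, and require both $P$ and $-P$ to lie in the dense $G_\delta$ set. It follows that the norm-attaining polynomials are dense in $P_n^G(Z)$.

The Baire category scheme below comes from [5]. Its version with a measure of noncompactness, and the idea of penalizing the tail of a vector, are in [16]. Theorem 3(a) adapts the dentability argument of [13] and [9]. We begin with the lemmas needed for the positive results.

**Lemma 7** ([13]; see [9, Lemma 4]). *Let $A_1,A_2,\dots$ be nonempty subsets of a bounded set in a Banach space, and let $\varepsilon>0$. Suppose that*
$$\operatorname{dist}\big(x,\operatorname{co}(A_{m+1}\setminus B(y;\varepsilon))\big)\le2^{-m}$$
*for all $m$, all $x\in\operatorname{co}A_m$ and all $y$. Then the space contains a nonempty bounded set which is not dentable, and so fails the Radon-Nikodym property.*

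**Lemma 8.** *Let $(C,f)$ be an invariant problem. Let $\mathcal P$ be a Banach space of continuous invariant functions such that $\sup_C|P|\le c\|P\|$ for a constant $c$. Let $U_\varepsilon$ be the set of $P\in\mathcal P$ for which some slice of $f+P$ is covered by finitely many $d_G$-balls (respectively, by one $d_G$-ball) of radius $\varepsilon$. If every $U_\varepsilon$ is dense, then $f+P$ attains a $G$-compact (respectively, $G$-strong) maximum for all $P$ in a dense $G_\delta$ set.*

**Proof.** If $\sup_C|P-P'|\le\alpha/3$, then $S(f+P',\alpha/3)\subset S(f+P,\alpha)$. Hence $U_\varepsilon$ is open, and $\bigcap_jU_{1/j}$ is a dense $G_\delta$ set. For $P$ in this set every maximizing sequence is $d_G$-totally bounded. In the second version, the $d_G$-diameters of the slices tend to zero.

It remains to see that $(C,d_G)$ is complete. A Cauchy sequence has a subsequence with $d_G(x_j,x_{j+1})<2^{-j}$. Choose $g_j$ inductively so that $\|g_jx_j-g_{j+1}x_{j+1}\|<2^{-j}$. Then $g_jx_j$ converges in $C$. ∎

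**Definition 9** *A frame of degree $k\ge0$ on a $G$-space $Z$ is a $k$-homogeneous polynomial $x\mapsto\rho_x$ from $Z$ to $L^1(G)$ such that, for all $x\in Z$ and $h\in G$,*
$$\rho_x\ge0,\qquad\int_G\rho_x(g)\,dg\ge\|x\|^k,\qquad\rho_{hx}(g)=\rho_x(h^{-1}g)\ \text{ a.e.}$$

Given a frame and an $l$-homogeneous polynomial $\varphi$ on $Z$, put
$$\varphi^\#(x)=\int_G\rho_x(g)\,\varphi(g^{-1}x)\,dg.\tag{1}$$
Inserting the multilinear maps of $\rho$ and $\varphi$ in (1), we see that $\varphi^\#$ is a $(k+l)$-homogeneous polynomial. It is invariant by left invariance of $dg$, and $\|\varphi^\#\|\le\|\rho\|\|\varphi\|$. Averaging against a covariant weight is a known device; see the weighted frames of [6] and the quantum reference frames of [12]. What matters here is that the weight is a polynomial of fixed degree.

**Lemma 10.** *Suppose that a $G$-space $Z$ has a frame of degree $k$, a separating $p$-homogeneous polynomial $q$, and the bounded approximation property. Then $Z$ has $(V_n)$ for $n=k+rp$, $r=1,2,\dots$, and the conclusion of Theorem 6 holds for $Z$.*

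**Proof.** Let $E_j$ be uniformly bounded finite rank operators converging strongly to the identity. Put
$$Q_j(x)=\int_G\rho_x(g)\,q\big((I-E_j)g^{-1}x\big)^r\,dg.$$
Then $Q_j\in P_n^G(Z)$, $Q_j\ge0$ and $\sup_j\|Q_j\|<\infty$. By dominated convergence, $Q_j(x)\to0$ for every $x$.

Fix an invariant problem $(C,f)$, an element $P$ of $P_n^G(Z)$ or of $\mathcal E$, and $t,\varepsilon>0$. Put $F=f+P$ and $\alpha=t\varepsilon^n/3$. Choose $x\in S(F,\alpha)$, and then $j$ with $tQ_j(x)\le\alpha$. For $y\in S(F-tQ_j,\alpha)$ we have
$$F(y)-tQ_j(y)\ge F(x)-2\alpha\ge\sup F(C)-3\alpha,$$
so $Q_j(y)\le\varepsilon^n$. Therefore either $\|y\|\le\varepsilon$, or $\|(I-E_j)g^{-1}y\|\le\varepsilon$ for some $g$. In both cases $y$ is within $d_G$-distance $\varepsilon$ of the relatively compact set $E_j(C)\cup\{0\}$. Thus $P-tQ_j\in U_{2\varepsilon}$. Since $t$ is arbitrary, Lemma 8 gives $(V_n)$. It also gives a dense $G_\delta$ set $U\subset\mathcal E$ of perturbations with a $G$-compact maximum.

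Next we separate orbits. Fix a countable norming subset of $Z^*$, and let $\Phi$ be the countable set of finite products of its elements, including $1$. Let $\nu_x$ be the image of the measure $\rho_x(g)\,dg$ under $g\mapsto g^{-1}x$. It is carried by $\overline{Gx}$, it is nonzero if $x\ne0$, and $\varphi^\#(x)=\int\varphi\,d\nu_x$.

Suppose that $\varphi^\#(x)=\varphi^\#(y)$ for all $\varphi\in\Phi$. Compactly supported measures are determined by their moments, so $\nu_x$ and $\nu_y$ have the same marginals for any finite set of our functionals. These functionals generate the Borel $\sigma$-algebra of $Z$, so $\nu_x=\nu_y$. Hence either $x=y=0$ or $\overline{Gx}$ meets $\overline{Gy}$. In both cases $d_G(x,y)=0$.

The function $\sigma(P)=\sup(f+P)(C)$ is convex and continuous on $\mathcal E$. For $R\in\mathcal E$, the set
$$D_R=\Big\{P:\ \inf_{t>0}\frac{\sigma(P+tR)+\sigma(P-tR)-2\sigma(P)}t=0\Big\}$$
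is a $G_\delta$ set. It is dense, because a convex function of one variable is differentiable off a countable set. If $x$ and $y$ maximize $f+P$, the quotient above is at least $|R(x)-R(y)|$. So for
$$P\in U\cap\bigcap_{\varphi\in\Phi}D_{\varphi^\#}$$
the maximum is $G$-compact, and any two maximum points are at $d_G$-distance zero. The maximum is therefore $G$-strong. ∎

For the negative results we look for unit vectors at which all invariant polynomials are small. Put
$$\omega_n(u)=\sup\{|P(u)|:P\in P_n^G(Z),\ \|P\|\le1\}.$$

**Lemma 11.** *Suppose that $u_j$ are unit vectors with $\omega_n(u_j)\to0$ and $\inf_{i\ne j}d_G(u_i,u_j)>0$. Then there is an invariant problem such that $f+P$ has no maximum point for any $P\in P_n^G(Z)$ with $\|P\|\le1$.*

**Proof.** The set $C=\bigcup_j\overline{Gu_j}$ is closed. Define $f=-\omega_n(u_j)-1/j$ on $\overline{Gu_j}$; this function is continuous. Then $f+P<0$ on $C$, while $(f+P)(u_j)\to0$. ∎

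We shall use a standard estimate. If $y_1,\dots,y_N$ are disjointly supported vectors of norm at most one in a vector-valued $L^p$-space, and $B$ is a bounded $k$-linear form, then
$$\sum_{i=1}^N|B(y_i,\dots,y_i)|\le\|B\|N^{k/p}.\tag{2}$$
Indeed, for suitable signs $s_i$ and independent random signs $\epsilon_i^l$, the left side equals
$$\mathbf E\,B\Big(\sum_i\epsilon_i^1y_i,\dots,\sum_i\epsilon_i^{k-1}y_i,\sum_is_i\epsilon_i^1\cdots\epsilon_i^{k-1}y_i\Big).$$

Let $K$ be a compact metrizable group and $Y$ a $K$-space. For $y\in Y$ and $k\ge1$ put
$$v_k(y)=\sup\Big\{\Big|\int_KA(\kappa y,\dots,\kappa y)\,d\kappa\Big|:\ A\text{ is $k$-linear on }Y,\ \|A\|\le1\Big\}.$$
By averaging and pointwise compactness, $v_k(y)$ is the maximum of $A(y,\dots,y)$ over the invariant forms of norm at most one. Thus $v_k(y)\le\|y\|^k$, and $v_k(y)$ does not increase when the group or the ambient space is enlarged.

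Let $y_i$ belong to a $K_i$-space, $1\le i\le r$, and let $(x)^k$ denote an argument repeated $k$ times. Integrating in one variable at a time, we get, for every bounded multilinear form $A$,
$$\Big|\int A\big((\kappa_1y_1)^{k_1},\dots,(\kappa_ry_r)^{k_r}\big)\,d\kappa_1\cdots d\kappa_r\Big|\le\|A\|\prod_{i=1}^rv_{k_i}(y_i).\tag{3}$$
For $a\in L^p(K_1)$ and $y\in L^p(K_2;X)$, the function $a\otimes y\in L^p(K_1\times K_2;X)$ has norm $\|a\|\|y\|$. So (3) gives
$$v_k(a\otimes y)\le v_k(a)\,v_k(y).\tag{4}$$

Fix $1\le p<\infty$. Call an integer $k\ge1$ *admissible* if $p$ is an even integer and $k\ge p$.

**Lemma 12.** *For every $n$ and $\varepsilon>0$ there are $M$ and a continuous function $h\in L^p(\mathbf T^M)$, of norm one and mean zero, such that $v_k(h)<\varepsilon$ for all non-admissible $k\le n$.*

**Proof.** Let $a(t)=c\cos t$, $c>0$, have norm one in $L^p(\mathbf T)$. We show that $v_k(a)<1$ for non-admissible $k$. Then, by (4), $h=a^{\otimes M}$ works for large $M$.

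Suppose that an invariant $k$-linear form $A$ satisfies $\|A\|=A(a,\dots,a)=1$. The functional $A(\cdot,a,\dots,a)$ norms $a$. Hence it is represented by
$$b=|a|^{p-1}\operatorname{sgn}a.$$
This is also true for $p=1$, since $a\ne0$ almost everywhere.

Let $\tau_s$ denote translation and let $w(t)=\cos lt$ with $l\ge k$. By invariance,
$$A(\tau_sw,a,\dots,a)=A(w,\tau_{-s}a,\dots,\tau_{-s}a).$$
The left side is a linear combination of $\cos ls$ and $\sin ls$. The right side is a trigonometric polynomial in $s$ of degree at most $k-1$. So both vanish identically, and $b$ is a trigonometric polynomial of degree at most $k-1$.

The behaviour of $b$ near $\pi/2$ now forces $p-1$ to be an odd integer. Then $b=c^{p-1}\cos^{p-1}t$ has degree $p-1$, so $k\ge p$. Thus $k$ is admissible. ∎

**Lemma 13.** *Let $K$ be a compact metrizable group, $y\in L^p(K;X)$ a unit vector, $n\ge1$ and $\varepsilon>0$. There are $N$ and a function $h$ as in Lemma 12 such that the unit vector*
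$$z=N^{-1/p}(h\otimes y,\dots,h\otimes y)\in\ell_p^N\big(L^p(\mathbf T^M\times K;X)\big),$$
*with $(\mathbf T^M\times K)^N$ acting coordinatewise, satisfies*
$$v_n(z)\le\begin{cases}\varepsilon+n^nv_p(y)&\text{if $p$ is an even integer dividing $n$,}\\ \varepsilon&\text{otherwise.}\end{cases}$$

**Proof.** Expand each of the $n$ arguments of a form into its $N$ coordinates. Group the resulting terms by the partition $\pi$ of $\{1,\dots,n\}$ which records the equal indices. At most $N^{|\pi|}$ terms correspond to $\pi$. By (3) and (4),
$$v_n(z)\le\sum_\pi N^{|\pi|-n/p}\prod_{I\in\pi}v_{|I|}(h)\,v_{|I|}(y).$$
There are at most $n^n$ partitions. First choose $N$ so that those with $|\pi|<n/p$ contribute at most $\varepsilon/2$, whatever $h$ is. Then choose $h$ so that those with a block of non-admissible size contribute at most $\varepsilon/2$.

If a partition remains, then $p$ is even and the partition has at least $n/p$ blocks, each of size at least $p$. So all its blocks have size $p$, the integer $p$ divides $n$, and its contribution is at most $v_p(y)$. ∎

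**Lemma 14.** *Suppose that for every $\varepsilon>0$ there are a torus $K$, an integer $N$, and a unit vector $z\in\ell_p^N(L^p(K;X))$ with continuous coordinates such that $v_n(z)<\varepsilon$ for the action of $K^N$. Then the conclusion of Lemma 11 holds in $L^p(\mathbf R^d;X)$.*

**Proof.** Fix $K$, $N$ and $z$. Choose a dense one-parameter subgroup $s\mapsto s\lambda=(s\lambda_1,\dots,s\lambda_N)$ of $K^N$. Choose disjoint unit cubes $I_1,\dots,I_N\subset\mathbf R^d$ with sides parallel to the axes. For $w=(w_1,\dots,w_N)$ with continuous coordinates, put
$$J_Rw(t)=R^{-d/p}\sum_{i=1}^N1_{I_i}(t/R)\,w_i(t_1\lambda_i),\qquad t\in\mathbf R^d.$$
As $R\to\infty$, we have $\|J_Rw\|_\infty\to0$ and, for every $s\in\mathbf R$,
$$\|J_Rw\|\to\|w\|,\qquad\|\tau_{se_1}J_Rw-J_R((s\lambda)w)\|\to0.\tag{5}$$
The first limit is Weyl's equidistribution theorem. In the second, the difference is $O(R^{-d/p})$ and is supported on a set of measure $O(R^{d-1})$.

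Let $R_j\to\infty$, and let $P_j$ be translation invariant $n$-homogeneous polynomials of norm at most one. Along any free ultrafilter define
$$A(w^1,\dots,w^n)=\lim_jA_{P_j}(J_{R_j}w^1,\dots,J_{R_j}w^n).$$
By (5), $A$ extends to a form of norm at most $e^n$ on $\ell_p^N(L^p(K;X))$. It is invariant under a dense subgroup of $K^N$, hence under $K^N$. Therefore
$$\limsup_{R\to\infty}\omega_n(J_Rz)\le e^nv_n(z).$$

Varying $z$ and normalizing, we obtain unit vectors $u_j$ with $\omega_n(u_j)\to0$ and $\|u_j\|_\infty\to0$. For fixed $i$ choose a ball $B$ with $\|1_Bu_i\|\ge3/4$. For large $j$, every translate of $u_j$ has norm at most $1/4$ on $B$, so $d_G(u_i,u_j)\ge1/2$. Lemma 11 applies to a subsequence. ∎

**Proof of Theorem 3.** (a) Put $N=|G|$. After a dilation, $C$ lies in the unit ball. In this part all perturbations are invariant polynomials of degree at most $N$. Suppose that the hypothesis of Lemma 8, in its version with one ball, fails. Then there are $F=f+P$ and $\varepsilon>0$ such that no slice of $F+\varphi$, $\|\varphi\|<\varepsilon$, lies in a set $GB(y;\varepsilon)$. Put
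$$r_m=\varepsilon2^{-m-1-N},\qquad\alpha_m=r_m2^{-mN-1},$$
$$A_m=\bigcup\{S(F+\varphi,\alpha_m):\|\varphi\|\le\varepsilon(1-2^{-m})\}.$$

Fix $m$ and $y$. The set $D=\operatorname{co}(A_{m+1}\setminus GB(y;\varepsilon))$ is nonempty and invariant. We claim that every $x\in A_m$ is within $2^{-m}$ of $D$. Otherwise there is a norm one functional $y^*$ with $\langle y^*,x-z\rangle>2^{-m}$ for all $z\in D$. The invariant polynomial
$$R(z)=\prod_{g\in G}\langle y^*,x-gz\rangle$$
satisfies $\|R\|\le2^N$, $R(x)=0$, and $R\ge2^{-mN}$ on $D$.

Take $\varphi$ with $x\in S(F+\varphi,\alpha_m)$ and $\|\varphi\|\le\varepsilon(1-2^{-m})$. Then $\|\varphi-r_mR\|\le\varepsilon(1-2^{-m-1})$. So there is a point $z\in S(F+\varphi-r_mR,\alpha_{m+1})\setminus GB(y;\varepsilon)$, and it belongs to $D$. Hence
$$(F+\varphi)(z)-2\alpha_m\ge(F+\varphi-r_mR)(z)\ge(F+\varphi)(x)-\alpha_{m+1}\ge(F+\varphi)(z)-\alpha_m-\alpha_{m+1}.$$
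This contradicts $\alpha_{m+1}<\alpha_m$ and proves the claim. By convexity the claim extends to $x\in\operatorname{co}A_m$. Lemma 7 now contradicts the Radon-Nikodym property.

(b) Let $Z$ be the $\ell_2$-sum of the spaces $L^j(G)$, $j\ge2$. Since $G$ is infinite, there is a unit vector $u_j\in L^j(G)$ with $j^2$ disjointly supported translates. If $1\le k\le n$, $j\ge2n$ and $P_k\in P_k^G(Z)$, then (2) gives
$$j^2|P_k(u_j)|\le e^k\|P_k\|\,j^{2k/j}\le e^k\|P_k\|\,j.$$
So there is $c_n$ such that $|P(u_j)-P(0)|\le c_n\|P\|/j$ for all $j\ge 2n$ and all invariant $P$ of degree at most $n$. Let $C=\bigcup_{j\ge2n}\overline{Gu_j}$, and let $f=-1/j$ on the $j$-th piece. The pieces are at mutual distance $\sqrt2$, so this is an invariant problem. If $c_n\|P\|<1$, the supremum of $f+P$ is $P(0)$ and is not attained. ∎

**Proof of Theorem 4.** (a) Let $U$ be the embedding. Then
$$\rho_x(g)=\|U(x^{\otimes m})(g)\|_{\ell_2}^2$$
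is a frame of degree $2m$. Apply Lemma 10 with $q(x)=\|x\|^2$.

(b) Let $H=L^2([0,1];\mathbf C)$, regarded as a real space. Let $(a_0,a)\in\mathbf T\times\mathbf R^m$ act as multiplication by $e^{i(a_0+a\cdot\gamma(t))}$, where $\gamma(t)=(t,t^2,\dots,t^m)$.

The complexification of $H^{\otimes m}$ is the sum, over $\epsilon\in\{-1,1\}^m$, of copies of $L^2([0,1]^m;\mathbf C)$. On each copy the group acts as multiplication by
$$\exp i\Big(a_0\sum_j\epsilon_j+a\cdot\Gamma_\epsilon(t)\Big),\qquad\Gamma_\epsilon(t)=\sum_j\epsilon_j\gamma(t_j).$$
The Jacobian of $\Gamma_\epsilon$ is $\pm m!\prod_{i<j}(t_j-t_i)$, which is nonzero almost everywhere. Up to a null set, the cube therefore splits into countably many Borel pieces, on each of which $\Gamma_\epsilon$ is the restriction of a diffeomorphism. A change of variables embeds the $L^2$-space of each piece into $L^2(\mathbf Z\times\mathbf R^m)$, with $G$ acting by characters. Plancherel's theorem gives the required embedding of $H^{\otimes m}$.

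We claim that every invariant polynomial $P$ of degree at most $2m+1$ satisfies
$$P(e^{i\theta}x)=P(x)\quad\text{for every real polynomial }\theta(t).\tag{6}$$
We may assume that $P$ is homogeneous. Odd degrees give $P=0$, since $-I$ belongs to the action. So let $P$ have degree $2k$, $1\le k\le m$.

The form $A_P$ is uniquely a sum of complex-valued forms, each of which is linear or conjugate-linear in each variable. Every summand is invariant, because $G$ acts complex-linearly. By invariance under $\mathbf T$, a nonzero summand $B$ has $k$ linear and $k$ conjugate-linear variables.

Let the ring $\mathbf R[t_1,\dots,t_k,s_1,\dots,s_k]$ act on forms of this type: $t_j$ multiplies the $j$-th linear argument by the function $t$, and $s_j$ does the same to the $j$-th conjugate-linear argument. Put $\Delta_\theta=\sum_j\theta(t_j)-\sum_j\theta(s_j)$. Then
$$\frac d{d\lambda}B(e^{i\lambda\theta}x_1,\dots,e^{i\lambda\theta}x_{2k})=i\,(\Delta_\theta B)(e^{i\lambda\theta}x_1,\dots,e^{i\lambda\theta}x_{2k}).$$
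Invariance gives $\Delta_{t^l}B=0$ for $1\le l\le m$. By Newton's identities, every power sum in $k$ variables is a polynomial in the first $k$ power sums. So every $\Delta_\theta$ lies in the ideal generated by $\Delta_t,\dots,\Delta_{t^k}$. Hence $\Delta_\theta B=0$, and (6) follows.

Let $C$ be the closure of the set of all functions $e^{i\theta}$, with $\theta$ a real polynomial, and put
$$f(x)=-\sup_{g\in G}\Big|\int_0^1(gx)(t)\,dt\Big|.$$
This function is continuous and invariant. It is negative on $C$, because a nonzero function has a nonzero Fourier transform. By van der Corput's lemma [15, Chapter VIII], $|\int_0^1e^{i\theta}|\le c_m\lambda^{-1/(m+1)}$ whenever $\theta^{(m+1)}\ge\lambda>0$ on $[0,1]$. So $f(e^{i\lambda t^{m+1}})\to0$ as $\lambda\to\infty$, and $f$ has no maximum point. By (6), $P$ is constant on $C$, so $f+P$ has none either. ∎

**Proof of Theorem 5.** Suppose that $X$ has the bounded approximation property and a separating $p$-homogeneous polynomial $q_0$. Then $\rho_u(g)=q_0(u(g))$ is a frame of degree $p$ on $L^p(G;X)$, and $q(u)=\int_G q_0(u(g))\,dg$ is separating. The space $L^p(G;X)$ has the bounded approximation property. Lemma 10 gives $(V_n)$ for $n=2p,3p,\dots$. This proves sufficiency in (a), (b) and (c).

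Necessity follows from four cases. In the first three, $L^p(\mathbf R^d;X)$ fails $(V_n)$.

*Case 1. $p$ is not an even integer dividing $n$.*

Apply Lemma 13 with $K$ trivial and $y$ a unit vector of $X$, and then apply Lemma 14.

*Case 2. $p$ is even and $n=p$.*

Let $C$ be the unit sphere and $f=-\psi$, where
$$\psi(u)=\sup_{a\in\mathbf R^d}\|1_{B(a;1)}u\|.$$
The function $\psi$ is Lipschitz, invariant and positive on $C$. Take any invariant $p$-homogeneous $P$ and any $u\in C$, and put $u_t=2^{-1/p}(u+\tau_tu)$.

If $B$ is a bounded $k$-linear form with $1\le k<p$, then $B(\tau_tu,\dots,\tau_tu)\to0$ as $|t|\to\infty$. For compactly supported $u$ this follows from (2), since an unbounded sequence of translations yields arbitrarily many disjoint translates. The general case follows by approximation. Thus the mixed terms in the expansion of $P(u_t)$ tend to zero, and as $|t|\to\infty$,
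$$P(u_t)\to P(u),\qquad\|u_t\|\to1,\qquad\psi(u_t)\to2^{-1/p}\psi(u).$$
Hence $(f+P)(u_t/\|u_t\|)>(f+P)(u)$ for large $|t|$, and there is no maximum point.

*Case 3. $p=2$ and $X$ is not isomorphic to a Hilbert space.*

By Lemmas 13 and 14, it suffices to find continuous unit vectors $y\in L^2(\mathbf T;X)$ with $v_2(y)$ arbitrarily small. Otherwise there is $c>0$ with $v_2(y)\ge c\|y\|^2$ for every trigonometric polynomial
$$y=\sum_{l\ge0}y_l,\qquad y_l(t)=a_l\cos lt+b_l\sin lt.$$
Terms with different frequencies cancel in the integral defining $v_2(y)$. So $c\|y\|^2\le\sum_l\|y_l\|^2$. Taking real and imaginary parts, and shifting frequencies if necessary, we obtain
$$\int_{\mathbf T}\Big\|\sum_le^{ilt}x_l\Big\|^2dt\le c'\sum_l\|x_l\|^2$$
for all finite families $(x_l)$ in the complexification of $X$. By Kwapień's theorem [10], a space satisfying this inequality is isomorphic to a Hilbert space. This is a contradiction.

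*Case 4. $p$ is an even integer dividing $n$, and $X$ has no separating $p$-homogeneous polynomial.*

We construct a compact group $G$ for which $(V_n)$ fails. For a compact metrizable group $K$, the group $W=K^N\rtimes S_N$ acts transitively on $\{1,\dots,N\}\times K$ and preserves its measure. Composition with an orbit map, suitably normalized, is thus an equivariant isometry
$$\ell_p^N(L^p(K;X))\longrightarrow L^p(W;X).\tag{7}$$

In the projective tensor power of $X$, the origin lies in the closed convex hull of $\{x^{\otimes p}:\|x\|=1\}$. Otherwise the Hahn-Banach theorem would give a separating polynomial. So, given $\varepsilon>0$, there are unit vectors $x_1,\dots,x_N$, possibly repeated, such that
$$\Big|\frac1N\sum_iB(x_i,\dots,x_i)\Big|\le\varepsilon\|B\|\tag{8}$$
for every bounded $p$-linear form $B$. By Lemma 12, choose $h\in L^p(\mathbf T^M)$ with $v_k(h)\le\varepsilon N^{-p}$ for $1\le k<p$. Put
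$$y=N^{-1/p}(hx_1,\dots,hx_N),\qquad W=(\mathbf T^M)^N\rtimes S_N.$$

Let $A$ be a $W$-invariant $p$-linear form of norm at most one. Writing $\iota_i$ for the inclusion of the $i$-th coordinate, we have
$$A(y,\dots,y)=\frac1N\sum_{i_1,\dots,i_p}A\big(\iota_{i_1}(hx_{i_1}),\dots,\iota_{i_p}(hx_{i_p})\big).$$
If the indices are not all equal, each occurs fewer than $p$ times. By (3), applied to $(\mathbf T^M)^N$, such a term has modulus at most $\varepsilon N^{-p}$. By invariance under $S_N$, the diagonal terms equal $B(x_i,\dots,x_i)$ for the single form
$$B(z_1,\dots,z_p)=A\big(\iota_1(hz_1),\dots,\iota_1(hz_p)\big),\qquad\|B\|\le1.$$
Hence (8) gives $v_p(y)\le2\varepsilon$.

Now use (7) to regard $y$ as an element of $L^p(W;X)$, apply Lemma 13, and use (7) once more. Letting $\varepsilon\to0$, we obtain compact metrizable groups $K_j$ and unit vectors $u_j\in L^p(K_j;X)$ with $v_n(u_j)\to0$. They have mean zero, because the functions of Lemma 12 do.

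Let $G=\prod_jK_j$ and regard $u_j$ as a function of the $j$-th coordinate. Then $\omega_n(u_j)\le e^nv_n(u_j)\to0$. For $i\ne j$, integration in the $i$-th coordinate gives $\|gu_i-u_j\|\ge1$ for every $g\in G$. Lemma 11 completes the proof. ∎

**Proof of Theorem 6.** The proofs of Theorems 4(a) and 5 show that both kinds of spaces satisfy the hypotheses of Lemma 10. ∎

We end with two limits of Theorem 4(a). First, a fixed degree need not give a $G$-strong maximum. Let $\mathbf T$ act on $\mathbf C^2$ by $(z,w)\mapsto(e^{it}z,e^{int}w)$. Invariant polynomials of degree at most $n$ depend only on $|z|$ and $|w|$. So they do not separate the distinct orbits of $(1,1)$ and $(1,-1)$, and we may take $f=0$ on the union of these orbits.

Second, some hypothesis on the representation is needed. Let $H_m$ be the space of Theorem 4(b). Let the countable discrete group $\bigoplus_m\mathbf Q^{m+1}$ act on $\bigoplus_mH_m$, with the $m$-th summand acting on $H_m$ through its dense image in $\mathbf T\times\mathbf R^m$. By Theorem 4(b), this Hilbert space fails $(V_n)$ for every $n$.
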